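# Higher-order Model-robust Inference for Seamless II/III Trials with Covariate Adaptive Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi and Xia (2025) proved a central limit theorem for model-robust estimators in multi-arm trials with covariate-adaptive randomization (CAR), and used it to construct a seamless phase II/III test. Under stronger moment and smoothness conditions, we sharpen this theorem to an Edgeworth expansion of any order, uniformly over convex sets. The result covers stratified permuted blocks, the Hu–Hu procedure and Pocock–Simon minimization with squared imbalances, and the working model may be misspecified. The leading correction is explicit and separates the effects of the outcomes, the design, the covariate adjustment and the estimand. We show that the existing test can exceed its level by an amount of exact order $N^{-1/2}$, where $N$ is the smaller stage size. We then calibrate the stagewise $p$-values by a bootstrap that reruns the design. After $j$ rounds, the familywise error rate is at most $\alpha+O(N^{-(j+1)/2})$, for every configuration of effects and every selection rule. Fully discrete data are handled by adding a vanishing noise, at the cost of an arbitrarily slowly growing factor.

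*Key words and phrases:* Covariate-adaptive randomization, Dunnett's test, Edgeworth expansion, iterated bootstrap, minimization, seamless phase II/III trial.

## 1 Introduction

A seamless phase II/III trial selects one of several treatments and confirms it within the same study. The data used for selection also enter the final test, so its error rate depends on the joint law of several treatment comparisons. When patients are allocated by CAR, that law depends on the allocation rule as well.

The first-order theory is well developed. Shao, Yu and Zhong (2010) and Bugni, Canay and Shaikh (2018) showed how CAR changes the variance of standard tests. Wang et al. (2023), Liu and Hu (2023) and Bannick et al. (2025) treated misspecified working models and wider classes of designs. Zhai and Hu (2026) studied multi-arm tests in generalized linear models (GLMs). For seamless trials, Ma, Wang and Zhu (2022) considered linear models. Yi and Xia (2025) considered general Z-estimators, and their Theorem 2 states that the estimated arm means satisfy $\sqrt n(\hat\mu-\mu)\to N(0,\Gamma)$, with an explicit decomposition of $\Gamma$. That theorem gives no rate, either for the normal approximation or for the level of the resulting test.

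Much less is known beyond first order. The closest result we know is that of Yu, Zhu and Liu (2024). They give a design-based one-term expansion, with remainder $o(n^{-1/2})$, for the studentized difference in means in two-arm experiments with fixed arm sizes in each stratum. Kelley and Wager (2026) study higher-order asymptotics of regression adjustment. Zhang and Zheng (2020) proved first-order validity of a bootstrap that reruns a CAR design. We know of no Edgeworth expansion under minimization.

The classical theory of Bhattacharya and Ghosh (1978) does not apply, for two reasons. The assignments are dependent, and under minimization the within-stratum imbalances are of order $\sqrt n$. The statistics also involve integer counts, so Cramér's condition fails. Partial Cramér conditions address the second difficulty for independent data (Bai and Rao, 1991; Wei, Hu and Bai, 2025).

This paper makes three contributions.

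1. We replace the limit theorem of Yi and Xia by an expansion with error $O(n^{-(r+1)/2})$ for any $r$, and compute its first correction (Theorem 2).
2. We show that the level error of their test can be positive and of exact order $N^{-1/2}$ (Proposition 4).
3. We construct seamless tests whose familywise error rate exceeds the nominal level by at most any prescribed power of $1/N$ (Theorems 5 and 6).

The price is stronger regularity: we require moments and derivatives of all orders. Some strengthening is unavoidable, since two moments give no rate even for a sample mean.

Several tools are borrowed. Drift arguments for minimization come from Hu and Hu (2012) and Hu, Ye and Zhang (2023). Our condition on the design is the quasi-power condition of Hwang (1998), and we verify it by a standard renewal argument (Flajolet and Sedgewick, 2009). The reduction of Z-estimators to functions of means follows Bhattacharya and Ghosh (1978). Prepivoting and its iteration are due to Beran (1987) and Hall and Martin (1988). Smoothing lattice statistics with noise appears in Lahiri (1993).

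Section 2 describes the trial and the calibrated test. Section 3 states the theory, Section 4 applies it to the usual estimands, and Section 5 discusses its limits. All proofs are in the Supplementary Material.

### 1.1 Notation

We write $Pu=\int u\,dP$, and $|\cdot|$ for the Euclidean norm. A dot denotes a derivative, and "smooth" means infinitely differentiable. The $N(0,V)$ density is $\varphi_V$, and $\varphi,\Phi$ are the standard normal density and distribution function. For a correlation matrix $R$, $\Phi_R$ is the distribution function of the largest coordinate of a $N(0,R)$ vector. The letter $C$ denotes positive constants that do not depend on $n$, and $\sup_B$ ranges over convex Borel sets.

## 2 Seamless Phase II/III Trial with CAR

### 2.1 An overview of the procedure

Arm $0$ is the control and arms $1,\dots,K$ are experimental. Let $\mu_k=\mathbb EY(k)$ and $\delta_k=g(\mu_k)-g(\mu_0)$ for a smooth $g$ with $g'>0$. The null hypotheses are $H_k:\delta_k\le0$.

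- **Stage 1.** $N_1$ patients are randomized among all arms. An arm $k^*$ is selected by any rule based on Stage 1, and a multiplicity-adjusted $p$-value $p_1$ is computed.
- **Stage 2.** The design is restarted, and $N_2$ new, independent patients are randomized between arms $0$ and $k^*$. They yield a $p$-value $p_2$.

Following Bauer and Köhne (1994), $H_{k^*}$ is rejected when $p_1p_2\le c_\alpha$, where $c_\alpha\in(0,1)$ solves $c_\alpha(1-\log c_\alpha)=\alpha$. We now describe a single stage with $n$ patients. Stage 2 is the case $K=1$.

### 2.2 Covariate-adaptive randomization

Patient $i$ has stratum $S_i$, arm $A_i$, covariates $X_i\in\mathbb R^q$ and outcome $Y_i=Y_i(A_i)$. Put $O_i=(S_i,A_i,X_i,Y_i)$. A *cell* is a pair $c=(s,k)$. Let $\mathcal N_n$ be the vector of cell counts, and define the imbalances
$$D_n(s,k)=\mathcal N_n(s,k)-\frac1{K+1}\sum_{k'}\mathcal N_n(s,k').$$

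Besides complete randomization (CR) and stratified permuted blocks of fixed size (STRPB), we consider minimization of the score
$$\sum_{k=0}^K\Big|\sum_sD_n(s,k)\,\omega_s\Big|^2, \tag{2.1}$$
where the $\omega_s$ are fixed vectors. The arms are ranked by the score that would result from giving them the next patient, with ties broken uniformly. Rank $j$ is chosen with probability $\rho_j$, where $\rho_0\ge\dots\ge\rho_K>0$ and $\rho_0>\rho_K$.

If $\omega_s$ lists the weighted factor-level indicators of stratum $s$, this is the Pocock and Simon (1975) procedure (PS) with squared imbalances. Appending a constant and positively weighted stratum indicators gives the Hu and Hu (2012) procedure (HH).

A *model* $\mathsf M'=(\pi',(Q'_c))$ consists of stratum probabilities and a law of $O$ for each cell. A trial is *generated from* $\mathsf M'$ in three steps: draw i.i.d. strata from $\pi'$, run the design, and draw each $O_i$ independently from the law of its cell. Put
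$$P_{\mathsf M'}=\frac1{K+1}\sum_{s,k}\pi'_sQ'_{(s,k)}.$$
The true model is $\mathsf M=(\pi,(Q_c))$, and $P=P_{\mathsf M}$. The empirical model $\hat{\mathsf M}$ uses the observed stratum frequencies $\hat\pi$ and the empirical law in each cell. Generating a trial from $\hat{\mathsf M}$ is the covariate-adaptive bootstrap of Zhang and Zheng (2020).

### 2.3 Z-estimation, Wald statistic and Dunnett's test

We use the estimator of Yi and Xia. Let $h=(h^0,\dots,h^K)^\top$ be working means, which are functions of $(X,\theta)$. Let $\psi(O;\theta)$ be an estimating function of the same dimension as $\theta$, whose first $K+1$ components are
$$\psi_k=\mathbb I\{A=k\}\{h^k(X;\theta)-Y\},\qquad k=0,\dots,K.$$
For a law $P'$, let $\theta'=\theta(P')$ solve $P'\psi(\theta)=0$, and set
$$\mu(P')=P'h(\theta'),\qquad \ell_{P'}=h(\theta')-\{P'\dot h(\theta')\}\{P'\dot\psi(\theta')\}^{-1}\psi(\theta').$$
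Then $\theta^*=\theta(P)$ and $\mu=\mu(P)$. With $\hat P$ the empirical law of the $O_i$, the estimators are $\hat\theta=\theta(\hat P)$, $\hat\mu=\mu(\hat P)$ and $\hat\delta_k=g(\hat\mu_k)-g(\hat\mu_0)$. We also define
$$m^k(\theta)=h^k(\theta)-(K+1)\psi_k(\theta),\qquad \chi=-\{P\dot\psi(\theta^*)\}^{-1}\psi(\theta^*).$$
We abbreviate $m(\theta^*)$ to $m$. The first $K+1$ rows of $P\dot\psi$ equal $P\dot h/(K+1)$, so $\ell_P=m$.

The covariance estimator is $\hat\Gamma=\Gamma_n(\hat{\mathsf M})$, where
$$\Gamma_n(\mathsf M')=n^{-1}\operatorname{Var}_{\mathsf M'}\Big\{\sum_{i=1}^n\ell_{P_{\mathsf M'}}(O_i)\Big\}. \tag{2.2}$$
Let $\hat\sigma_k^2$ and $\hat R$ be the variances and correlation matrix of $\hat G\hat\Gamma\hat G^\top$, where $\hat G$ is the Jacobian of $\mu\mapsto\delta$ at $\hat\mu$. The Wald statistics and the Dunnett-adjusted $p$-value of arm $k$ are
$$W_k=\sqrt n\,\hat\delta_k/\hat\sigma_k+b_nn^{-1/2}\xi_k,\qquad 1-\Phi_{\hat R}(W_k). \tag{2.3}$$

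The term in $\xi$ is needed only when the smoothness condition below (Assumption 3) is unavailable, and otherwise $b_n=0$. The vector $\xi$ is independent of the data and symmetric, and its characteristic function is smooth and vanishes outside the unit ball. For example, its density may be proportional to the squared Fourier transform of a smooth even function supported in the ball of radius $1/2$.

### 2.4 Calibration of the $p$-values

In a trial generated from $\mathsf M'$, let $W_k^\circ$ be (2.3) with $\hat\delta_k$ replaced by $\hat\delta_k-\delta_k(P_{\mathsf M'})$. Define recursively
$$U^{(0)}=1-\Phi_{\hat R}(\max_kW^\circ_k),\qquad F^{(j)}(a;\mathsf M')=\mathbb P_{\mathsf M'}(U^{(j)}\le a),\qquad U^{(j+1)}=F^{(j)}(U^{(j)};\hat{\mathsf M}).$$
Thus $U^{(j)}=\mathcal C^{(j)}(U^{(0)})$, where
$$\mathcal C^{(j)}=F^{(j-1)}(\cdot\,;\hat{\mathsf M})\circ\dots\circ F^{(0)}(\cdot\,;\hat{\mathsf M})$$
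and $\mathcal C^{(0)}$ is the identity. The map $\mathcal C^{(j)}$ is nondecreasing and depends only on the data. The *$j$-fold calibrated test* uses
$$\mathcal C^{(j)}\{1-\Phi_{\hat R}(W_{k^*})\} \tag{2.4}$$
as the $p$-value of each stage, computed from that stage alone.

If some quantity is undefined, for instance because a cell is empty, we set the effect to $0$, $\hat\sigma_k=1$ and $\hat R=I$, and omit calibration. The proofs show that this has probability smaller than any power of $1/n$.

## 3 Theoretical property

We study $T_n=\sqrt n\{\tau(\hat\mu)-\tau(\mu)\}$ for a map $\tau$ into $\mathbb R^J$ with Jacobian $G$ at $\mu$. The identity map gives the setting of Yi and Xia's Theorem 2. For the tests we take $\tau(\mu)=\delta$.

**Assumption 1 (Data and design).**

1. The vectors $(S_i,X_i,Y_i(0),\dots,Y_i(K))$ are i.i.d. The numbers of arms, covariates and strata are fixed, and every $\pi_s>0$.
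2. Given all these vectors and the earlier assignments, $A_i$ follows a known rule that depends only on $S_1,\dots,S_i,A_1,\dots,A_{i-1}$. The rule is invariant under relabelling of the arms.
3. On a complex ball about $0$ that does not depend on $n$, the function $\Lambda_n(z)=\log\mathbb Ee^{z\cdot\mathcal N_n}$ is analytic, and $|\Lambda_n-n\lambda|\le C$ for some analytic $\lambda$.

**Assumption 2 (Regularity).**

1. The parameter set $\Theta$ is compact and convex. The point $\theta^*$ is interior, it is the only zero of $P\psi$ in $\Theta$, and $P\dot\psi(\theta^*)$ is invertible.
2. The functions $h,\psi$ are smooth in $\theta$. For each $l$, the envelope $M_l=\max_{|\nu|\le l}\sup_\Theta(|\partial_\theta^\nu h|+|\partial_\theta^\nu\psi|)$ has all moments under $P$.
3. The map $\tau$ is smooth near $\mu$, and $\sum_c\operatorname{Var}_{Q_c}(Gm)$ is positive definite.

**Assumption 3 (A continuous coordinate).** In each cell, $h$ and $\psi$ are jointly smooth in $(x,y,\theta)$. For every $t\ne0$, there are a cell $c$ and a coordinate $z$ of $(X,Y)$ with two properties under $Q_c$. The conditional law of $z$ given the other coordinates is absolutely continuous, and $\partial_z(t^\top Gm)\ne0$ with positive probability.

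Throughout we work in one of two regimes:

- **Regime I.** Assumption 3 holds and $b_n=0$.
- **Regime II.** Assumption 3 is not imposed, $b_n\to\infty$ arbitrarily slowly, and $b_n\le\log n$.

Assumption 1.3 takes the place of the martingale condition of Yi and Xia. It holds for all four designs just described.

**Proposition 1 (Admissible designs).** CR, STRPB and minimization of (2.1), including PS and HH, satisfy Assumptions 1.2 and 1.3 for every $K$ and every positive $\pi$.

The design enters the leading correction through the limits
$$\Sigma(\pi)=\lim_n n^{-1}\operatorname{Var}(D_n),\qquad \Xi[z]=\lim_n n^{-1}\mathbb E(z\cdot D_n)^3.$$
They exist and are smooth in $\pi$ by Lemma 2. For a function $u(O)$, let $\bar u=(Q_cu)_c$ be its vector of cell means. Put
$$u^\circ(s)=\frac1{K+1}\sum_k\bar u(s,k),\qquad \tilde u=u-\bar u(S,A),$$
and define
$$\langle u,v\rangle=P(\tilde u\tilde v)+\operatorname{Cov}\{u^\circ(S),v^\circ(S)\}+\bar u^\top\Sigma\bar v. \tag{3.1}$$
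The matrix $\Gamma=(\langle m^k,m^{k'}\rangle)_{k,k'}$ is the matrix $\Gamma_{\sf base}-\Gamma_{\sf adj}-\Gamma_{\sf CAR,adj}$ of Yi and Xia. Put $V=G\Gamma G^\top$.

**Theorem 2 (Edgeworth expansion of any order).** Let Assumptions 1 and 2 hold, in either regime. For each $r\ge1$ there are polynomials $e_1,e_{2,n},\dots,e_{r,n}$, of bounded degree and with coefficients $O\{(1+b_n)^C\}$, such that
$$\sup_B\Big|\mathbb P(T_n+b_nn^{-1/2}\xi\in B)-\int_B\varphi_V\Big(1+\frac{e_1}{\sqrt n}+\sum_{j=2}^r\frac{e_{j,n}}{n^{j/2}}\Big)\Big|=O\Big\{\frac{(1+b_n)^C}{n^{(r+1)/2}}\Big\}. \tag{3.2}$$
The polynomial $e_1$ depends on neither $n$ nor the regime. It is determined by
$$\int e^{it\cdot x}\varphi_V(x)e_1(x)\,dx=e^{-t^\top Vt/2}\{i\kappa_1(t)-i\kappa_3(t)/6\}.$$
To define $\kappa_1$ and $\kappa_3$, put $a=G^\top t$, $u=a^\top m$, $u_j=a^\top\partial_{\theta_j}m(\theta^*)$ and $v=\tilde u^2$. Let $H$ be the Hessian of $t\cdot\tau$ at $\mu$. Then
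$$\kappa_1(t)=\sum_j\langle u_j,\chi_j\rangle+\tfrac12\operatorname{tr}(H\Gamma),\qquad \kappa_3(t)=\kappa_{\sf base}+\kappa_{\sf CAR}+\kappa_{\sf adj}+\kappa_\tau,$$
with the following terms.

- $\kappa_{\sf base}=P\tilde u^3+3\operatorname{Cov}\{u^\circ(S),v^\circ(S)\}+\mathbb E\{u^\circ(S)-Pu\}^3$ is the skewness of the linear term under perfect balance within strata.
- $\kappa_{\sf CAR}=3\bar u^\top\Sigma\bar v+3\bar u^\top\dot\Sigma_u\bar u+\Xi[\bar u]$ comes from the remaining imbalance. Here $\dot\Sigma_u=\frac d{d\epsilon}\Sigma(\pi^\epsilon)|_{\epsilon=0}$, with $\pi^\epsilon_s\propto\pi_se^{\epsilon u^\circ(s)}$.
- $\kappa_{\sf adj}=6\sum_j\langle u_j,u\rangle\langle\chi_j,u\rangle$ comes from fitting the working model.
- $\kappa_\tau=3a^\top\Gamma H\Gamma a$ comes from the curvature of the estimand.

For $\tau(\mu)=\delta$, the centered Wald vector $W^\circ$ has an expansion with the same remainder. In it, $V$ is replaced by its correlation matrix, and the polynomials are different.

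For example, in Regime I with $J=1$ and $\sigma^2=V$, uniformly in $x$,
$$\mathbb P(T_n\le\sigma x)=\Phi(x)-\frac{\varphi(x)}{\sqrt n}\Big\{\frac{\kappa_1(1)}\sigma+\frac{\kappa_3(1)}{6\sigma^3}(x^2-1)\Big\}+O(n^{-1}).$$

**Corollary 3 (Special cases).**

1. Under STRPB and HH, $\Sigma=0$ and $\kappa_{\sf CAR}=0$.
2. If $K=1$, then $\Xi=0$.
3. If $\psi(\theta^*)$ has conditional mean zero given $(S,A,X)$, then $V$ and $e_1$ do not depend on the design.

**Remark 1.** Without Assumption 3, the noise cannot be omitted in general. Take one stratum, two arms, blocks of size two, Bernoulli outcomes and no covariates. For even $n$, the difference in means has atoms of order $n^{-1/2}$. No density can then approximate its law on convex sets to order $o(n^{-1/2})$.

The term of order $n^{-1/2}$ survives the combination of the two stages.

**Proposition 4 (Level error without calibration).** Let $q=0$, $h^k=\theta_k$ and $g(x)=x$. Suppose the outcomes are independent of the strata, $Y(0)=0$, and $1-Y(k)$ is standard exponential for $k\ge1$. Under Assumption 1, apply the test of Yi and Xia, with their variance estimator and with $k^*=\arg\max_kW_k$. As $N=\min(N_1,N_2)\to\infty$, its Type I error is
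$$\alpha+\gamma_KN_1^{-1/2}+\gamma_1N_2^{-1/2}+o(N^{-1/2}).$$
Here, with $x_a$ defined by $\Phi(x_a)^K=1-a$,
$$\gamma_K=\frac{K\sqrt{K+1}}3\int_{c_\alpha}^1\frac{c_\alpha}{a^2}\,\Phi(x_a)^{K-1}(2x_a^2+1)\varphi(x_a)\,da>0.$$

Each round of calibration removes one order of this error.

**Theorem 5 (Accuracy of the calibrated $p$-values).** Let Assumptions 1 and 2 hold with $\tau(\mu)=\delta$, in either regime. For every $j\ge0$ and $a_0>0$,
$$\sup_{a_0\le a\le1}|\mathbb P(U^{(j)}\le a)-a|=O\{(1+b_n)^Cn^{-(j+1)/2}\}.$$

**Theorem 6 (Strong familywise error control).** Suppose the conditions of Theorem 5 hold for Stage 1 and for each of the $K$ possible Stage 2 trials. For every $\delta$ and every selection rule, the $j$-fold calibrated test satisfies
$$\mathbb P(\text{a true hypothesis is rejected})\le\alpha+O\Big\{\sum_{i=1}^2(1+b_{N_i})^CN_i^{-(j+1)/2}\Big\}.$$
If $\delta=0$ and $k^*=\arg\max_kW_k$, this holds with equality.

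In Regime I, a single bootstrap therefore gives an error of $O(N^{-1})$, and a double bootstrap gives $O(N^{-3/2})$.

**Remark 2.** Two choices in Section 2 matter in the proof. We resample the Dunnett $p$-value, because $\max_kW_k^\circ$ is not asymptotically pivotal. We also use (2.2) in place of the variance formula of Yi and Xia. Their formula uses the fact that covariates have the same law in all arms of a stratum, which is only approximately true in $\hat{\mathsf M}$. By contrast, (2.2) is the exact variance of the linear term in every model.

## 4 Application to important estimands

For $\tau(\mu)=\delta$, the quantities in Theorem 2 are
$$a=\Big(-g'(\mu_0)\sum_kt_k,\ t_1g'(\mu_1),\dots,t_Kg'(\mu_K)\Big)^\top,$$
$$H=\operatorname{diag}\Big\{-g''(\mu_0)\sum_kt_k,\ t_1g''(\mu_1),\dots,t_Kg''(\mu_K)\Big\}.$$
The three usual estimands correspond to the following choices.

| Estimand | $g(x)$ | $g'(x)$ | $g''(x)$ |
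|---|---|---|---|
| Log relative risk | $\log x$ | $1/x$ | $-1/x^2$ |
| Log odds ratio | $\log\{x/(1-x)\}$ | $1/\{x(1-x)\}$ | $(2x-1)/\{x(1-x)\}^2$ |
| Average treatment effect | $x$ | $1$ | $0$ |

Consider a canonical GLM working model $h^k=\gamma^{-1}(\iota_k+X^\top\beta)$, where $\gamma^{-1}$ is smooth with positive derivative. For the logistic link and bounded outcomes, Assumption 2.2 holds whenever $X$ has all moments.

**Proposition 7.** For this working model and $\tau(\mu)=\delta$, the following statements hold.

1. The matrix in Assumption 2.3 is positive definite if $\mathbb E\operatorname{Var}\{Y(k)\mid S,X\}>0$ for every $k$.
2. Assumption 3 holds if every $Y(k)$ has a conditional density given $(S,X)$.
3. Assumption 3 holds for discrete outcomes if some covariate with $\beta_j^*\ne0$ has a conditional density given $S$ and the other covariates.

Statements 1 and 2 also hold when $\tau$ is the identity.

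Thus a binary endpoint needs no added noise once the analysis adjusts for one continuous covariate with a nonzero limiting coefficient. In Example 1 of Yi and Xia, the fully adjusted model falls under Regime I. The two models that use only discrete variables fall under Regime II.

## 5 Discussion

Under the usual CAR designs, the normal limit for model-robust estimators is the first term of a full expansion. Under minimization, the next term involves two further features of the design: the third cumulant of the imbalances, and the sensitivity of their covariance to the stratum probabilities. The bootstrap accounts for both without computing either.

The results have limits. They are asymptotic for a fixed distribution, with equal allocation and fixed numbers of arms and strata. They do not cover the range criterion or deterministic minimization. Bootstrap probabilities and the variance (2.2) are treated as exact, so Monte Carlo error must be controlled separately, and nested resampling becomes expensive as $j$ grows. We report no simulations and make no claim about the size of the gain at a given sample size.

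---

# Supplementary Material

## Notation and Definitions

A sequence is *negligible* if it is $O(n^{-M})$ for every $M$. We write $O(n^{-a+})$ for a quantity that is $O(n^{-a+\epsilon})$ for every $\epsilon>0$. A random quantity is $O_*(n^{-a+})$ if, for every $\epsilon>0$, its norm exceeds $n^{-a+\epsilon}$ with negligible probability.

Let $\mathcal A_0$ be the set of finite products of cell indicators and components of $\partial_\theta^\nu h(\theta^*)$ and $\partial_\theta^\nu\psi(\theta^*)$. Let $\mathcal A$ allow two further kinds of factors: the envelopes $M_l$, and the components of $\psi(\theta)$ for $\theta$ in a countable dense subset of $\Theta$. Both sets are countable. A *feature vector* $f$ is a finite vector from $\mathcal A_0$ that contains the cell indicators and is closed under multiplication by them.

A sequence of laws $P'_n$ is *close* if $P'_nu-Pu=O(n^{-1/2+})$ for every $u\in\mathcal A$. A sequence of models $\mathsf M_n=(\pi_n,(Q_{n,c}))$ is *admissible* if $P_{\mathsf M_n}$ is close and
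$$\sup_{|v|\le n^M}|Q_{n,c}e^{iv\cdot f}-Q_ce^{iv\cdot f}|\to0$$
for every feature vector $f$, cell $c$ and $M$. The constant sequence $\mathsf M$ is admissible. Along an admissible sequence, all cell moments of elements of $\mathcal A$ converge.

For a trial of size $n$ generated from $\mathsf M_n$, put
$$\eta_n=P_{\mathsf M_n}f,\qquad \hat\eta=P_{\hat{\mathsf M}}f,\qquad Z_n=\sqrt n(\hat Pf-\eta_n),\qquad \Omega_n=\operatorname{Var}(Z_n).$$
Stratum probabilities and cell means are sums and ratios of coordinates of $\hat Pf$. Hence $\hat\eta=\mathcal B(\hat Pf)$ for a map $\mathcal B$ that is smooth near $Pf$ and satisfies $\mathcal B(\eta_n)=\eta_n$.

## S1 Proof of Proposition 1

### S1.1 Lemma

**Lemma 1.** Suppose the design has a state, initially $0$, which determines the law of the next cell and is updated as a fixed function of itself and that cell. If the return time $\sigma$ to $0$ has a finite exponential moment, then Assumption 1.3 holds.

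### S1.2 Main proof

Assumption 1.2 is clear. We verify the hypothesis of Lemma 1.

For CR, take $\sigma=1$. For STRPB, take as the state the arm counts in the unfinished block of each stratum. There are finitely many states, and each leads to $0$ when the blocks are completed. Hence $\sigma$ has geometric tails.

For minimization, the state is $x=(x^0,\dots,x^K)$ with $x^k=\sum_sD_n(s,k)\omega_s$. It lies in the space
$$\mathcal X=\Big\{x:\ \sum_kx^k=0,\ \ x^k\in\operatorname{span}(\omega_s)\Big\}.$$
Giving arm $k$ to a patient in stratum $s$ changes $|x|^2$ by $2y_k+K|\omega_s|^2/(K+1)$, where $y_k=x^k\cdot\omega_s$. Since $\sum_ky_k=0$, the ordered values $y_{(0)}\le\dots\le y_{(K)}$ satisfy
$$\sum_j\rho_jy_{(j)}=\frac1{K+1}\sum_{j<l}(\rho_j-\rho_l)(y_{(j)}-y_{(l)})\le-\frac{\rho_0-\rho_K}{K+1}(y_{(K)}-y_{(0)}).$$
The function $\sum_s\pi_s(\max_kx^k\cdot\omega_s-\min_kx^k\cdot\omega_s)$ is a norm on $\mathcal X$. The next state $x'$ therefore satisfies
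$$\mathbb E|x'|^2\le|x|^2-|x|/C+C.$$
By Jensen's inequality, $\mathbb E|x'|\le|x|-1/C$ for large $|x|$.

The increments are bounded. So $\mathcal V(x)=e^{\gamma|x|}$, with $\gamma>0$ small, satisfies $\mathbb E\mathcal V(x')\le\varrho\mathcal V(x)+C$ for some $\varrho<1$. Iterating gives
$$\mathbb E_x\mathcal V(x_l)\le\varrho\mathcal V(x)+C'\qquad\text{for all }l\ge1. \tag{S.1}$$
Choose $v_0$ so that the right side is at most $(1+\varrho)\mathcal V(x)/2$ when $\mathcal V(x)>v_0$.

Only finitely many reachable states have $\mathcal V\le v_0$, since each coordinate of $x$ is an integer multiple of a fixed number. Each such state leads to $0$: add patients until the arm counts agree in every stratum, noting that cell $(s,k)$ always has probability at least $\pi_s\rho_K$. Thus there are $l$ and $\epsilon>0$ such that $\mathbb P_x(\sigma\le l)\ge\epsilon$ for all these states.

Put $\mathcal W=1+\epsilon\mathcal V/\{2(v_0+C')\}$. Treating $\mathcal V(x)\le v_0$ and $\mathcal V(x)>v_0$ separately, we obtain
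$$\mathbb E_x\{\mathcal W(x_l);\sigma>l\}\le\varrho'\mathcal W(x)$$
for some $\varrho'<1$. Hence $\mathbb P_0(\sigma>jl)\le\varrho'^{\,j}\mathcal W(0)$. ∎

### S1.3 Proof of Lemma 1

Let $d$ be the greatest common divisor of the support of $\sigma$, and put $a_n(z)=\mathbb Ee^{z\cdot\mathcal N_n}$. For $0\le j<d$, conditioning on the first return gives
$$\sum_{l\ge0}a_{dl+j}(z)w^l=\frac{\sum_{l\ge0}w^l\,\mathbb E(e^{z\cdot\mathcal N_{dl+j}};\ \sigma>dl+j)}{1-\mathbb E(w^{\sigma/d}e^{z\cdot\mathcal N_\sigma})}.$$
Since $|\mathcal N_n|\le n$, the numerator and denominator are analytic for small $z$ and for $w$ in a disc of radius greater than one.

At $z=0$, the only zero of the denominator in $|w|\le1$ is $w=1$, and it is simple. It is therefore the only zero in $|w|\le r_0$, for some $r_0>1$. By Rouché's theorem, for small $z$ this disc contains exactly one zero $w(z)$, which is simple and analytic in $z$. The residue theorem gives, uniformly in small $z$,
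$$a_{dl+j}(z)=c_j(z)w(z)^{-l}+O(r_0^{-l}),$$
with $c_j$ analytic. As $a_n(0)=1$, we have $c_j(0)=1$.

On a smaller ball, it follows that $|a_{dl+j}(z)w(z)^l-1|\le1/2$ for all large $l$. By continuity, the ball can be shrunk so that this holds for every $l$. Take $\lambda=-d^{-1}\log w$. ∎

## S2 Proof of Theorem 2 and Corollary 3

Assumptions 1 and 2 are in force from now on.

### S2.1 Lemmas

**Lemma 2 (Cumulants).** Let $\pi'$ lie in a small fixed neighborhood of $\pi$, and let $f$ have all moments under $\mathsf M'$. For small real $v$,
$$\log\mathbb E_{\mathsf M'}e^{iv\cdot\sum_if(O_i)}=\Lambda_n\{\zeta+z(v)\}, \tag{S.2}$$
where $\zeta(s,k)=\log(\pi'_s/\pi_s)$ and $z_c(v)=\log Q'_ce^{iv\cdot f}$.

The mean of $\sum_if(O_i)$ is $nP_{\mathsf M'}f$. Each of its cumulants, divided by $n$, is a smooth function of $\pi'$ and the cell moments of $f$. This function and its derivatives converge locally uniformly at rate $O(n^{-1})$. Along an admissible sequence, $\sqrt n(\hat Pu-P_{\mathsf M_n}u)$ has bounded moments of every order for each $u\in\mathcal A$.

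**Lemma 3 (Resampling).** Let the trial be generated from an admissible sequence. There are events $\mathcal E_n$, whose complements have negligible probability, with the following property. For any choice of outcomes in $\mathcal E_n$, the laws $\hat P$ are close and the models $\hat{\mathsf M}$ are admissible.

Consequently, an order bound that holds along every admissible sequence holds for $\hat{\mathsf M}$ uniformly on $\mathcal E_n$. Otherwise, outcomes violating the bound would form an admissible sequence violating it.

**Lemma 4 (Reduction to means).** For each $l\ge2$ there are a feature vector $f$ and functions $\theta^\flat,\mu^\flat,\Gamma_n^\flat$ with the following properties. They are smooth near $Pf$, with derivatives bounded uniformly in $n$. For close $P'_n$ and admissible $\mathsf M_n$, the root $\theta(P'_n)$ eventually exists and is unique, and
$$\theta(P'_n)-\theta^\flat(P'_nf),\qquad \mu(P'_n)-\mu^\flat(P'_nf),\qquad \Gamma_n(\mathsf M_n)-\Gamma^\flat_n(\eta_n)$$
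are $O(n^{-l/2+})$. Moreover,
$$\dot\theta^\flat(Pf)f=\chi,\qquad \dot\mu^\flat(Pf)f=m,\qquad \Gamma_n^\flat(\eta_n)=\dot\mu^\flat(\eta_n)\Omega_n\dot\mu^\flat(\eta_n)^\top. \tag{S.3}$$

In the next two lemmas, $\mathsf M_n$ is admissible and $f$ is a feature vector. The matrices $L_n$ converge to $L$, and $Lf$ equals a nonsingular matrix times $Gm$. By Assumption 2.3, $L$ has full row rank and $V_n=L_n\Omega_nL_n^\top$ is eventually bounded below by $I/C$.

**Lemma 5 (Decay in a cone).** There is $\epsilon_0>0$ such that, for large $n$,
$$\min_c|Q_{n,c}e^{iv\cdot f}|\le1-\epsilon_0\min(1,|v|^2)$$
whenever $\operatorname{dist}(v,\operatorname{range}L_n^\top)\le\epsilon_0|v|$ and $|v|\le\epsilon_0$. Under Assumption 3, the last restriction can be relaxed to $|v|\le n^M$, for any fixed $M$.

**Lemma 6 (Polynomial statistics).** Let $r\ge1$, and suppose
$$T=L_nZ_n+\sum_{j=1}^rn^{-j/2}\Delta_j(Z_n)+O_*(n^{-(r+1)/2+}),$$
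where the $\Delta_j$ are polynomial maps of bounded degree with coefficients $O(n^{0+})$. In either regime,
$$\sup_B\Big|\mathbb P(T+b_nn^{-1/2}\xi\in B)-\int_B\varphi_{V_n}\Big(1+\sum_{j=1}^rn^{-j/2}e_j\Big)\Big|=O(n^{-(r+1)/2+}),$$
with polynomials $e_j$ that have the following properties.

(a) The coefficients of $e_j$ are fixed polynomials in $L_n$, $V_n^{-1}$, $b_n$, the cumulants of $\sum_if(O_i)$ divided by $n$, and the coefficients of $\Delta_1,\dots,\Delta_j$.

(b) Adding a constant vector $a$ to $\Delta_j$ adds $-a\cdot\nabla\varphi_{V_n}$ to $\varphi_{V_n}e_j$.

(c) With $\mathcal Z\sim N(0,\Omega_n)$, the Fourier transform of $\varphi_{V_n}e_1$ is
$$e^{-t^\top V_nt/2}\Big\{i\,t\cdot\mathbb E\Delta_1(\mathcal Z+i\Omega_nL_n^\top t)-\frac{i\sqrt n}6\,\mathbb E(t\cdot L_nZ_n)^3\Big\}.$$

### S2.2 Main proof of Theorem 2

*Step 1: cumulants of sums.* By symmetry among the arms, $D_n$ has mean zero given all the strata. Also,
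$$\bar u\cdot\mathcal N_n=\sum_iu^\circ(S_i)+\bar u\cdot D_n. \tag{S.4}$$
Conditioning on the cells and applying Lemma 2 gives
$$n^{-1}\operatorname{Cov}\Big\{\sum_iu(O_i),\sum_iv(O_i)\Big\}=\langle u,v\rangle+O(n^{-1}).$$

Now take $v=\tilde u^2$. The same conditioning gives the third cumulant
$$\operatorname{cum}_3\Big\{\sum_iu(O_i)\Big\}=nP\tilde u^3+3\operatorname{Cov}(\bar u\cdot\mathcal N_n,\bar v\cdot\mathcal N_n)+\operatorname{cum}_3(\bar u\cdot\mathcal N_n).$$
Expand the last term using (S.4). The joint cumulant containing $D_n$ exactly once vanishes. The one containing it twice is
$$\operatorname{Cov}\Big\{(\bar u\cdot D_n)^2,\sum_iu^\circ(S_i)\Big\}=\frac d{d\epsilon}\operatorname{Var}_{\pi^\epsilon}(\bar u\cdot D_n)\Big|_{\epsilon=0}.$$
Hence
$$n^{-1}\operatorname{cum}_3\Big\{\sum_iu(O_i)\Big\}=\kappa_{\sf base}+\kappa_{\sf CAR}+O(n^{-1}). \tag{S.5}$$

Under CR, $\langle u,v\rangle=\operatorname{Cov}_P(u,v)$. In general, therefore,
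$$\Gamma=\operatorname{Var}_P(m)-\bar m^\top(\Sigma^{\sf CR}-\Sigma)\bar m.$$
With residuals $\mathsf r^k=Y(k)-h^k(\theta^*)$, direct calculation gives
$$\operatorname{Var}_P(m)=\operatorname{Var}\{(Y(k))_k\}-\operatorname{Var}(\mathsf r)+(K+1)\operatorname{diag}(\operatorname{Var}\mathsf r^k).$$
This is $\Gamma_{\sf base}-\Gamma_{\sf adj}$ in the notation of Yi and Xia. The part $\mathbb E(h\mid S)$ of $\bar m$ does not depend on the arm, so $\Sigma$ and $\Sigma^{\sf CR}$ annihilate it. The second term is thus their $\Gamma_{\sf CAR,adj}$.

*Step 2: stochastic expansion.* Put $\mathbb G=\sqrt n(\hat P-P)$. Under $P$, the arm is uniform and independent of $X$, so $Pm(\theta)=\mu$ for every $\theta$. The estimating equation gives $\hat\mu=\hat Pm(\hat\theta)$. Therefore
$$\sqrt n(\hat\mu-\mu)=\mathbb Gm(\theta)\big|_{\theta=\hat\theta}.$$
By Lemmas 3 and 4,
$$\hat\theta=\theta^\flat(Pf+n^{-1/2}Z_n)+O_*(n^{-l/2+}).$$

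Take $l\ge r+3$, and apply Taylor's theorem to $\theta^\flat$, to $m$ in $\theta$, and to $\tau$. Each $\mathbb G\partial_\theta^\nu m(\theta^*)$ with $|\nu|\le l$ is linear in $Z_n$, and the envelope $M_{l+1}$ controls the remainder. We find that $T_n$ has the form required by Lemma 6, with $r+1$ in place of $r$ and with bounded coefficients. Here $Lf=Gm$, and
$$t\cdot\Delta_1(Z_n)=\sum_j(\mathbb Gu_j)(\mathbb G\chi_j)+\tfrac12(\mathbb Gm)^\top H(\mathbb Gm).$$

*Step 3: conclusion.* Apply Lemma 6, and move its last term into the remainder. Since $V_n=V+O(n^{-1})$, Taylor expansion in the covariance matrix writes $\varphi_{V_n}$ as $\varphi_V$ times a polynomial. The corrections begin at order $n^{-1}$, and the remainder can be made of any order in weighted $L^1$. This proves (3.2).

In Lemma 6(c), a product $(\mathbb Gv)(\mathbb Gv')$ in $t\cdot\Delta_1$ contributes
$$i\{\langle v,v'\rangle-\langle v,u\rangle\langle v',u\rangle\}+O(n^{-1}).$$
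Together with (S.5), this gives $\kappa_1$ and $\kappa_3$. The $O(n^{-1})$ differences are absorbed into the later polynomials or the remainder.

Finally, Lemmas 3 and 4 express $\hat\delta$ and $\hat\sigma_k$ as smooth functions of $\hat Pf$, up to errors of arbitrarily high order. Taylor's theorem and Lemma 6 then apply to $W^\circ$ in the same way. ∎

### S2.3 Proof of Corollary 3

Under STRPB, $D_n$ is bounded. Under HH, it is a linear function of the state $x$, so (S.1) bounds all its moments. This holds for every positive $\pi$, and hence $\Sigma$, $\dot\Sigma_u$ and $\Xi$ vanish.

If $K=1$, exchanging the arms changes the sign of $D_n$. This gives the second statement.

In the third case, $\bar\chi=0$ and $\bar m(s,k)$ does not depend on $k$. Thus $\bar u\cdot D_n=0$, and every term containing $\Sigma$, $\dot\Sigma_u$ or $\Xi$ vanishes. ∎

### S2.4 Proof of lemmas

**Proof of Lemma 2.** Given the cells, the observations are independent. The characteristic function is therefore $\mathbb E_{\pi'}e^{z(v)\cdot\mathcal N_n}$. The assignment rule does not involve $\pi$, so the likelihood ratio of the cell sequence under $\pi'$ and $\pi$ is $e^{\zeta\cdot\mathcal N_n}$. This proves (S.2). The formula for the mean follows from symmetry among the arms.

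By Cauchy's estimates, on a smaller ball every derivative of $\Lambda_n/n-\lambda$ is $O(n^{-1})$. Differentiating (S.2) at $v=0$ gives the statements about cumulants. The normalized sum has mean zero and $j$th cumulant $O(n^{1-j/2})$ for $j\ge2$, so its moments are bounded. ∎

**Proof of Lemma 3.** Fix $u\in\mathcal A$ and a rational $\epsilon>0$. By Lemma 2 and Markov's inequality,
$$|\hat Pu-P_{\mathsf M_n}u|\le n^{-1/2+\epsilon}$$
outside an event of negligible probability. In particular, every cell contains at least $n/C$ observations outside such an event.

Fix $f$ and an integer $M$, and condition on the cells. Apply Hoeffding's inequality at the points of a grid of mesh $1/n$ in $\{|v|\le n^M\}$. Outside an event of negligible probability, the empirical characteristic function in cell $c$ is within $n^{-1/4}$ of $Q_{n,c}e^{iv\cdot f}$ at every grid point. Both functions have bounded Lipschitz constants, by the first paragraph. Their difference is therefore $O(n^{-1/4})$ on the whole ball.

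We have countably many requirements, each failing with negligible probability. Enumerate them, and let $\mathcal E_n$ impose the first $j(n)$. Choose $j(n)\to\infty$ so slowly that $\mathbb P(\mathcal E_n^c)\le n^{-j(n)}$. On these events $\hat P$ is close. So is $P_{\hat{\mathsf M}}$, because $P_{\hat{\mathsf M}}u$ is a smooth function of the empirical means of the cell indicators and their products with $u$. ∎

**Proof of Lemma 4.** The functions $P'_n\psi$ converge to $P\psi$ on a dense set and are uniformly Lipschitz. They therefore converge uniformly on $\Theta$, and all their zeros tend to $\theta^*$.

Put $\Psi=P\dot\psi(\theta^*)$. The bound on $P'_nM_2$ shows that, on a small fixed ball about $\theta^*$ and for large $n$,
$$\|I-\Psi^{-1}P'_n\dot\psi(\theta)\|\le1/2.$$
The map $\theta\mapsto\theta-\Psi^{-1}P'_n\psi(\theta)$ is then a contraction of the ball into itself. So there is exactly one root, and on the ball
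$$|\theta-\theta(P'_n)|\le C|P'_n\psi(\theta)|. \tag{S.6}$$

Let $h^\flat,\psi^\flat$ be the Taylor polynomials of $h,\psi$ of degree $l$ about $\theta^*$. Let $f$ be a feature vector containing the derivatives that appear as their coefficients, and all pairwise products of these. The implicit function theorem gives a smooth solution $\theta^\flat(P'f)$ of $P'\psi^\flat(\theta)=0$ with $\theta^\flat(Pf)=\theta^*$. Put $\mu^\flat(P'f)=P'h^\flat(\theta^\flat)$.

Implicit differentiation shows that $\ell^\flat=\dot\mu^\flat(P'f)f$ is given by the formula for $\ell_{P'}$, with $h^\flat,\psi^\flat,\theta^\flat$ in place of $h,\psi,\theta'$. Define $\Gamma_n^\flat$ by (2.2), with $\ell^\flat$ in place of $\ell$. It is smooth by Lemma 2, and (S.3) follows.

For close $P'_n$, we have $\theta^\flat-\theta^*=O(n^{-1/2+})$. Hence $P'_n\psi(\theta^\flat)=O(n^{-(l+1)/2+})$, and (S.6) gives the claim for $\theta$. Taylor's theorem gives the claim for $\mu$, and also the pointwise bound
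$$|\ell_{P'_n}-\ell^\flat|\le O(n^{-l/2+})M_{l+1}.$$
The variance in (2.2) is a combination, with bounded coefficients, of cell second moments and products of cell means. The claim for $\Gamma_n$ follows. ∎

**Proof of Lemma 5.** Since $L$ has full row rank, a cone about $\operatorname{range}L_n^\top$ eventually lies in the cone of twice the aperture about $\operatorname{range}L^\top$. We work with the latter.

On a narrow cone, Assumption 2.3 and convergence of moments give
$$\sum_c\operatorname{Var}_{Q_{n,c}}(v\cdot f)\ge|v|^2/C.$$
Third moments are bounded, so Taylor expansion proves the first assertion.

Now impose Assumption 3. We claim that, for some $\epsilon_1>0$ and $C_1\ge1$,
$$\min_c|Q_ce^{iv\cdot f}|\le1-\epsilon_1\quad\text{if }|v|\ge C_1\text{ and }\operatorname{dist}(v,\operatorname{range}L^\top)\le\epsilon_1|v|. \tag{S.7}$$
Suppose not. Then there are $v_l$ with $|v_l|\to\infty$ and $v_l/|v_l|\to v_0\in\operatorname{range}L^\top$, such that $|Q_ce^{iv_l\cdot f}|\to1$ for every $c$. We have $v_0\cdot f=t^\top Gm$ for some $t\ne0$. Choose $c$ and $z$ as in Assumption 3.

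Condition on the other coordinates. Let $p$ be the conditional density of $z$, and let $\mathcal O$ be the open set on which $\partial_z(v_0\cdot f)\ne0$. For a smooth $p_0$ with compact support in $\mathcal O$, integration by parts gives
$$\int e^{iv_l\cdot f}p_0\,dz=O(|v_l|^{-1}).$$
Approximating $p$ in $L^1(\mathcal O)$, we get $\int_{\mathcal O}e^{iv_l\cdot f}p\,dz\to0$. By dominated convergence,
$$\limsup_l|Q_ce^{iv_l\cdot f}|\le Q_c\{\partial_z(v_0\cdot f)=0\}<1.$$
This contradiction proves (S.7).

By admissibility, (S.7) holds for $Q_{n,c}$, with $\epsilon_1/2$ on the right, for $C_1\le|v|\le n^M$ and large $n$. For $|v|<C_1$, use the inequality
$$1-|\phi(jv)|^2\le j^2\{1-|\phi(v)|^2\},$$
which holds for every characteristic function $\phi$, with $j=\lceil C_1/|v|\rceil$. ∎

**Proof of Lemma 6.** Write $Z=Z_n$, $\Delta=\sum_jn^{-j/2}\Delta_j$ and $\mathcal T(z)=L_nz+\Delta(z)$. Let $\xi'$ be an independent copy of $\xi$, and put
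$$T'=\mathcal T(Z)+b_nn^{-1/2}\xi+n^{-r-1}\xi'.$$
The characteristic function of $T'$ vanishes for $|t|>n^{r+1}$. In Regime II it also vanishes for $|t|>\sqrt n/b_n$. Fix a small $\epsilon>0$. Below, the constant in an exponent $C\epsilon$ does not depend on $\epsilon$.

*Step 1: the range $|t|\le n^\epsilon$.* Put $u=L_n^\top t$. Since $Z$ has bounded moments,
$$\mathbb Ee^{it\cdot\mathcal T(Z)}=\sum_{l=0}^r\frac1{l!}\mathbb E\big[\{it\cdot\Delta(Z)\}^le^{iu\cdot Z}\big]+O(n^{-(r+1)/2+C\epsilon}). \tag{S.8}$$
Each expectation on the right is a linear combination of derivatives of $\mathbb Ee^{iu\cdot Z}$ of bounded order.

By (S.2), $\log\mathbb Ee^{iu\cdot Z}=n\mathcal K_n(u/\sqrt n)$. Here $\mathcal K_n$ and its gradient vanish at $0$, and each derivative of $\mathcal K_n$ is bounded near $0$ uniformly in $n$. Taylor's theorem gives
$$\log\mathbb Ee^{iu\cdot Z}=-\tfrac12u^\top\Omega_nu+\sum_{j=1}^rn^{-j/2}B_j(iu)+\operatorname{Rem}(u),$$
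where $B_j(u)=n^{j/2}\operatorname{cum}_{j+2}(u\cdot Z)/(j+2)!$. Every derivative of $\operatorname{Rem}$ is $O\{n^{-(r+1)/2}(1+|u|)^{r+3}\}$.

Exponentiate, differentiate, and substitute in (S.8). Then multiply by the Taylor expansions of the characteristic functions of the two noise terms. Collecting powers of $n^{-1/2}$ gives
$$\mathbb Ee^{it\cdot T'}=e^{-t^\top V_nt/2}\Big\{1+\sum_{j=1}^rn^{-j/2}\hat e_j(it)\Big\}+O(n^{-(r+1)/2+C\epsilon}) \tag{S.9}$$
with real polynomials $\hat e_j$. No inverse of $\Omega_n$ has been used.

Define $e_j$ by $\varphi_{V_n}e_j=\hat e_j(-\nabla)\varphi_{V_n}$. Properties (a) and (b) follow from the construction. Property (c) follows from $\mathbb E\xi=0$ and the identity
$$\mathbb E\{p(\mathcal Z)e^{iu\cdot\mathcal Z}\}=e^{-u^\top\Omega_nu/2}\,\mathbb Ep(\mathcal Z+i\Omega_nu),$$
valid for polynomials $p$.

*Step 2: the range $|t|>n^\epsilon$.* We show that $\mathbb Ee^{it\cdot\mathcal T(Z)}$ is negligible, uniformly over those $t$ in this range at which the noise factors do not vanish.

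Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put
$$a_t(z)=e^{it\cdot\Delta(z)}\vartheta(z/n^\epsilon),\qquad s_t=1+|t|n^{-1/4}.$$
For small $\epsilon$, all derivatives of $\Delta$ are $O(n^{-1/4})$ on the support of $a_t$. Hence $|\partial^\nu a_t|\le C_\nu s_t^{|\nu|}$.

Write $a_t(z)=\int\hat a_t(w)e^{iw\cdot z}\,dw$, and let $d=\dim f$. Repeated integration by parts gives, for every $l$,
$$|\hat a_t(w)|\le C_ln^{d\epsilon}\min\{1,(s_t/|w|)^l\}.$$
Thus $\int|\hat a_t|$ is bounded by a power of $n$, and its part over $|w|>s_tn^{\epsilon/2}$ is negligible. The probability of $|Z|>n^\epsilon$ is negligible too. Up to a negligible error, therefore,
$$\mathbb Ee^{it\cdot\mathcal T(Z)}=\int_{|w|\le s_tn^{\epsilon/2}}\hat a_t(w)\,\mathbb Ee^{i(L_n^\top t+w)\cdot Z}\,dw. \tag{S.10}$$

In this integral,
$$|w|/|t|\le n^{-\epsilon/2}+n^{\epsilon/2-1/4}\to0.$$
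So $v=(L_n^\top t+w)/\sqrt n$ lies in the cone of Lemma 5, and $|v|$ is of exact order $|t|/\sqrt n$. In Regime I it is bounded by a power of $n$, and in Regime II it is $O(1/b_n)=o(1)$. Lemma 5 applies in both cases.

Condition on the cells. Each has at least $n/C$ observations outside an event of negligible probability. Up to a negligible term, we obtain
$$|\mathbb Ee^{i\sqrt n\,v\cdot Z}|\le\{1-\epsilon_0\min(1,|v|^2)\}^{n/C}\le\exp(-n^{2\epsilon}/C).$$
Hence (S.10) is negligible.

*Step 3: inversion.* Let $g_n$ be the signed density in the statement. Its Fourier transform has negligible integral over $|t|>n^\epsilon$. By Steps 1 and 2, the density of $T'$ differs from $g_n$ by $O(n^{-(r+1)/2+C\epsilon})$, uniformly. Both have negligible absolute mass outside the ball of radius $n^{2\epsilon}$. Their $L^1$ distance is therefore $O(n^{-(r+1)/2+C\epsilon})$.

Outside an event of negligible probability, $T+b_nn^{-1/2}\xi$ is within $\varrho_n=2n^{-(r+1)/2+\epsilon}$ of $T'$. When they are this close and exactly one lies in $B$, the point $T'$ is within $\varrho_n$ of $\partial B$.

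Now $|g_n|$ is bounded by a multiple of a fixed isotropic Gaussian density. Such a density gives mass at most $C\varrho$ to the $\varrho$-neighborhood of the boundary of any convex set (Bhattacharya and Rao, 1976, Corollary 3.2). The total error is thus $O(n^{-(r+1)/2+C\epsilon})$, and $\epsilon$ is arbitrary. ∎

## S3 Proof of Proposition 4

Let $n_k$, $\bar Y_k$ and $s_k^2$ be the size, mean and empirical variance of arm $k$. In the variance estimator of Yi and Xia, $\hat\Gamma_{\sf base}=\operatorname{diag}(ns_k^2/n_k)$, and $\hat\Gamma_{\sf adj}=0$ because $q=0$. The matrix $\hat\Gamma_{\sf CAR,adj}$ is a quadratic form in the cell means of the residuals, with bounded coefficients. We take their Monte Carlo estimate of the imbalance covariance at its exact value. The residual cell means are $O_*(n^{-1/2+})$, so
$$W_k=\sqrt{n_k}\,\bar Y_k/s_k+O_*(n^{-1+}),\qquad \hat R=I+O_*(n^{-1+}).$$

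Given the assignments, the leading terms are independent one-sample $t$ statistics, and $n_k=n/(K+1)+O_*(n^{1/2+})$. For an absolutely continuous law with mean zero, all moments and skewness $\gamma$, the $t$ statistic based on $n_k$ observations has distribution function
$$\Phi(x)+n_k^{-1/2}\frac\gamma6(2x^2+1)\varphi(x)+O(n_k^{-1}),$$
uniformly in $x$ (Hall, 1992, Section 2.6). Here $\gamma=-2$.

Multiply these distribution functions over $k$, and use the Lipschitz continuity of $\Phi_R(x)$ in $(x,R)$ near $R=I$. Uniformly in $a$, we get
$$\mathbb P(p_1\le a)=a+N_1^{-1/2}\varepsilon_K(a)+o(N_1^{-1/2}),$$
where
$$\varepsilon_K(a)=\tfrac13K\sqrt{K+1}\,\Phi(x_a)^{K-1}(2x_a^2+1)\varphi(x_a).$$
The function $\varepsilon_K$ is continuous on $[0,1]$ and vanishes at the endpoints. Given Stage 1, $p_2$ has the same expansion with $K=1$. Therefore
$$\mathbb P(p_1p_2\le c_\alpha)=\mathbb E\min(1,c_\alpha/p_1)+N_2^{-1/2}\mathbb E\varepsilon_1\{\min(1,c_\alpha/p_1)\}+o(N_2^{-1/2}).$$
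For $p\in[0,1]$,
$$\min(1,c_\alpha/p)=c_\alpha+\int_{c_\alpha}^1c_\alpha a^{-2}\,\mathbb I\{p\le a\}\,da. \tag{S.11}$$
Thus the first expectation is $\alpha+\gamma_KN_1^{-1/2}+o(N_1^{-1/2})$. The second tends to $\int_{c_\alpha}^1\varepsilon_1(c_\alpha/p)\,dp=\gamma_1$. ∎

## S4 Proof of Theorems 5 and 6

Put $\mathcal Y^{(j)}=-\log(1-U^{(j)})$, and let $x(y,R)$ solve $\Phi_R(x)=e^{-y}$. Then
$$\{\mathcal Y^{(0)}>y\}=\{\max_kW_k^\circ<x(y,\hat R)\}.$$

Let $I_n=[y_0,y_1\log n]$, for fixed $y_0,y_1>0$. Let $\mathcal P$ be the class of sequences of smooth functions $w(y,\eta)$, defined for $y\in I_n$ and for $\eta$ near $Pf$, for some feature vector $f$. We require that the function and each of its partial derivatives be bounded by $C(1+y+b_n)^C$, uniformly in $n$, with $C$ depending on the derivative.

The class is closed under sums, products, differentiation and enlargement of $f$. In formulas, $\mathcal P$ also stands for an unspecified member. These members never depend on the admissible sequence under consideration.

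### S4.1 Lemmas

**Lemma 7 (Gaussian orthants).** Let $R$ range over a compact set of positive definite correlation matrices, and let $p$ be a polynomial. For $y\ge y_0$, the functions
$$x(y,R),\qquad e^y\int_{z<x(y,R)\mathbf 1}p(z)\varphi_R(z)\,dz$$
and each of their derivatives are bounded by $C(1+y)^C$.

**Lemma 8 (Estimated thresholds).** For $w\in\mathcal P$, put
$$\Pi[w]=\mathbb P_{\mathsf M_n}\{\mathcal Y^{(0)}>y+n^{-1/2}w(y,\hat\eta)\}.$$
For every $M$, every $v\in\mathcal P$ and every integer $j\ge0$,
$$\Pi[w]=e^{-y}(1+n^{-1/2}\mathcal P)+O(n^{-M}), \tag{S.12}$$
$$\Pi[w+n^{-j/2}v]-\Pi[w]=-e^{-y}n^{-(j+1)/2}(v+n^{-1/2}\mathcal P)+O(n^{-M}). \tag{S.13}$$
These hold along every admissible sequence, uniformly in $y\in I_n$. The functions on the right are evaluated at $(y,\eta_n)$.

### S4.2 Main proof of Theorem 5

We prove the following by induction on $j$. For every integer $M\ge1$ and all $y_0,y_1>0$, there are $w,v\in\mathcal P$ such that (A) and (B) hold along every admissible sequence.

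**(A)** Outside an event of negligible probability, for all $y\in I_n$ and with $\hat y=y+n^{-1/2}w(y,\hat\eta)$,
$$\mathcal Y^{(0)}>\hat y+n^{-M}\ \Longrightarrow\ \mathcal Y^{(j)}>y\ \Longrightarrow\ \mathcal Y^{(0)}>\hat y-n^{-M}.$$

**(B)** Uniformly in $y\in I_n$,
$$\mathbb P_{\mathsf M_n}(\mathcal Y^{(j)}>y)=e^{-y}\{1+n^{-(j+1)/2}v(y,\eta_n)\}+O(n^{-M}).$$

By (S.13), shifting a threshold by $\pm n^{-M}$ changes the probability by $O(n^{-M})$. Hence (A) implies
$$\mathbb P_{\mathsf M_n}(\mathcal Y^{(j)}>y)=\Pi[w]+O(n^{-M}). \tag{S.14}$$
For $j=0$, take $w=0$ and use (S.12).

Suppose the claim holds for $j$. Apply it on the larger interval $[y_0/2,\,2y_1\log n]$, with an exponent $M'\ge M+2y_1+2$. By definition, $\mathcal Y^{(j+1)}=\mathcal H(\mathcal Y^{(j)})$, where
$$\mathcal H(y)=-\log\{1-F^{(j)}(1-e^{-y};\hat{\mathsf M})\}$$
is nondecreasing.

By Lemma 3, (B) holds for $\hat{\mathsf M}$ uniformly on $\mathcal E_n$. Since $e^y\le n^{2y_1}$ on the larger interval, taking logarithms gives
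$$\mathcal H(y)=\mathcal H_0(y)+O(n^{-M-2}),\qquad \mathcal H_0(y)=y-\log\{1+n^{-(j+1)/2}v(y,\hat\eta)\}.$$
For large $n$, the derivative of $\mathcal H_0$ lies in $[1/2,2]$. Implicit differentiation shows that, on $I_n$,
$$\mathcal H_0^{-1}(y)=y+n^{-(j+1)/2}(v+n^{-1/2}\mathcal P)(y,\hat\eta).$$

As $\mathcal H$ is nondecreasing, for large $n$ we have
$$\mathcal Y^{(j)}>\mathcal H_0^{-1}(y)+n^{-M-1}\ \Longrightarrow\ \mathcal Y^{(j+1)}>y\ \Longrightarrow\ \mathcal Y^{(j)}>\mathcal H_0^{-1}(y)-n^{-M-1}.$$
Combine this with (A) for $j$. Since $y\mapsto y+n^{-1/2}w(y,\hat\eta)$ has derivative tending to $1$, we obtain (A) for $j+1$, with $w'$ defined by
$$y+n^{-1/2}w'(y,\hat\eta)=\mathcal H_0^{-1}(y)+n^{-1/2}w\{\mathcal H_0^{-1}(y),\hat\eta\}.$$
This function satisfies
$$w'=w+n^{-j/2}(v+n^{-1/2}\mathcal P).$$

Now use (S.14) for both $j$ and $j+1$, together with (S.13):
$$\mathbb P_{\mathsf M_n}(\mathcal Y^{(j+1)}>y)=\mathbb P_{\mathsf M_n}(\mathcal Y^{(j)}>y)-e^{-y}n^{-(j+1)/2}(v+n^{-1/2}\mathcal P)+O(n^{-M}).$$
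By (B) for $j$, the terms in $v$ cancel. The right side is $e^{-y}(1+n^{-(j+2)/2}\mathcal P)+O(n^{-M})$, which is (B) for $j+1$.

To finish, take $\mathsf M_n=\mathsf M$, $y=-\log(1-a)$, $y_0=-\log(1-a_0)$ and $M=y_1=j+1$. Since
$$e^{-y}(1+y+b_n)^C\le C'(1+b_n)^C,$$
statement (B) gives the theorem for $y\in I_n$. For larger $y$, monotonicity shows that both $\mathbb P(U^{(j)}>a)$ and $1-a$ are $O(n^{-j-1})$. ∎

### S4.3 Main proof of Theorem 6

Let $U_1,U_2$ be the variables $U^{(j)}$ of the two stages. Only $H_{k^*}$ can be rejected. If it is true, then $W_{k^*}\le\max_kW_k^\circ$ in each stage. The calibration maps are nondecreasing, so $p_1\ge U_1$ and $p_2\ge U_2$. A false rejection therefore implies $U_1U_2\le c_\alpha$. If $\delta=0$ and $k^*$ maximizes $W_k$, the two events coincide.

Put $\varrho_i=(1+b_{N_i})^CN_i^{-(j+1)/2}$. Given Stage 1, the second stage is one of $K$ fixed two-arm trials. Theorem 5 with $a_0=c_\alpha$ gives
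$$\mathbb P(U_1U_2\le c_\alpha)=\mathbb E\min(1,c_\alpha/U_1)+O(\varrho_2).$$
By (S.11) and Theorem 5 for Stage 1, the expectation equals $c_\alpha(1-\log c_\alpha)+O(\varrho_1)=\alpha+O(\varrho_1)$. ∎

### S4.4 Proof of lemmas

**Proof of Lemma 7.** From
$$1-K\{1-\Phi(x)\}\le\Phi_R(x)\le\Phi(x),$$
we get $-C(1+y)\le x(y,R)\le x_0$ for a constant $x_0$.

Put $I_p(x,R)=\int_{z<x\mathbf 1}p\,\varphi_R$. Splitting the integral at $|z|=C(1+y)$, with $C$ large, gives
$$|I_p\{x(y,R),R\}|\le C(1+y)^{\deg p}e^{-y}.$$
Derivatives of $I_p$ in $x$ and $R$ are integrals of the same kind. For instance,
$$\partial_xI_p=\int_{z<x\mathbf 1}\mathbf 1\cdot\nabla(p\varphi_R).$$
Hence all derivatives of $\log\Phi_R(x)$ and of $I_p/\Phi_R$, evaluated at $x(y,R)$, are bounded by powers of $1+y$.

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log\Phi_R$ is concave in $x$. For $x\le x_0$, it follows that
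$$\partial_x\log\Phi_R(x)\ge\partial_x\log\Phi_R(x_0)\ge1/C.$$
Implicit differentiation of $\log\Phi_R(x)=-y$, and then the chain rule, complete the proof. ∎

**Proof of Lemma 8.** Choose an integer $r\ge\max(2M,j+1)$, and apply Lemma 4 with $l\ge r+2$. Enlarge $f$ to contain the features used by $w$ and $v$. Let $\delta^\flat$, $\sigma_n^\flat$ and $R_n^\flat$ be the effects, standard deviations and correlation matrix computed from $\mu^\flat$ and $\Gamma_n^\flat$. Put
$$R=R_n^\flat(\eta_n),\qquad x=x(y,R),\qquad \hat x=x\{y+n^{-1/2}w(y,\hat\eta),\hat R\}.$$
Then $\Pi[w]$ is the probability that $W^\circ-(\hat x-x)\mathbf 1$ lies in the convex set $(-\infty,x)^K$.

By Lemmas 3, 4 and 7, we may replace $\hat\delta$, $\delta(P_{\mathsf M_n})$, $\hat\sigma$ and $\hat R$ by their $\flat$ versions. This changes the vector by $O_*(n^{-(r+1)/2+})$. Substitute
$$\hat Pf=\eta_n+n^{-1/2}Z_n,\qquad \hat\eta=\mathcal B(\hat Pf),$$
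and expand in $Z_n$. Apart from the noise term, the vector takes the form required by Lemma 6, with
$$L_n=\operatorname{diag}\{\sigma_n^\flat(\eta_n)\}^{-1}\dot\delta^\flat(\eta_n).$$
By Lemma 7, the coefficients of every $\Delta_i$ belong to $\mathcal P$. They are thus $O(n^{0+})$ on $I_n$. By (S.3), $V_n=R$ exactly.

Lemma 6 applies along any sequence of points $y\in I_n$, and hence uniformly on $I_n$. It gives
$$\Pi[w]=e^{-y}+\sum_{i=1}^rn^{-i/2}\int_{z<x\mathbf 1}\varphi_Re_i+O(n^{-M}).$$
Enlarge the feature vector once more, to include the cell moments that enter the cumulants. Lemmas 2, 6(a) and 7 show that each integral is $e^{-y}\mathcal P$. This proves (S.12).

Now replace $w$ by $w+n^{-j/2}v$. The threshold $\hat x$ increases by $n^{-(j+1)/2}$ times a function in $\mathcal P$ of $(y,\hat\eta)$. At $\hat\eta=\eta_n$, this function equals $v\,\partial_yx+n^{-1/2}\mathcal P$.

Subtract its Taylor expansion from the expansion already obtained. The maps $\Delta_1,\dots,\Delta_j$ are unchanged, and the constant $-v\,\partial_yx\,\mathbf 1$ is added to $\Delta_{j+1}$. By Lemma 6(a), the first $j$ integrals are unchanged. By Lemma 6(b), the next one changes by
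$$v\,\partial_yx\;\partial_x\Phi_R(x)=v\,\partial_y(e^{-y})=-v\,e^{-y}.$$
All later integrals are again $e^{-y}\mathcal P$. This proves (S.13). ∎

## S5 Proof of Proposition 7

Fix $t\ne0$, so that $a=G^\top t\ne0$. In cell $(s,k)$,
$$t^\top Gm=a^\top h(X)+(K+1)a_k\{Y-h^k(X)\}.$$
Choosing $k$ with $a_k\ne0$ proves statement 1. Taking also $z=Y$ proves statement 2. Neither argument uses the form of $\tau$ beyond $a\ne0$.

For statement 3, take $z=X_j$. Conditioning further on a discrete outcome preserves absolute continuity. In cell $(s,k)$, the derivative is
$$a^\top\partial_jh(x)-(K+1)a_k\,\partial_jh^k(x).$$
Since $\sum_ka_k/g'(\mu_k)=0$, the vector $a$ has entries of both signs. Every $\partial_jh^k(x)$ has the sign of $\beta_j^*$. The numbers $a_k\partial_jh^k(x)$ are therefore never all equal, so at each $x$ the derivative is nonzero for some $k$. The law of $X$ is the same in all cells of a stratum. Hence, in at least one cell, the derivative is nonzero with positive probability. ∎
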